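# The worst-case detection boundary for high-dimensional sparse binary regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information is needed to detect a sparse signal in binary regression when the covariates are sampled from an arbitrary population. The link is symmetric and Lipschitz with positive slope at zero, as in the logistic and probit models. Information is the Kullback–Leibler divergence from the global null. For $k=p^{1-\alpha}$ signals among $p$ covariates, with $0<\alpha<1$, the detection boundary for the least favorable population is $\alpha k\log p$, including the constant. The lower bound holds for a known population of rare binary variants, with nonzero coefficients that are large and within a polynomial factor of one another. Thus the $\sqrt p$ rate of the dense regime, which Gaussian linear regression attains on every design, can fail by a polynomial factor for binary responses. Without sparsity, the worst-case boundary lies between the orders $p/\log p$ and $p$. In contrast, if two independent responses are observed at each of the $n$ rows, information much larger than $\sqrt p\log^2 n$ suffices for every design. The tests attaining these upper bounds are not computationally efficient.

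## 1. Introduction

A global test of association can succeed long before the relevant covariates can be identified. In Gaussian linear regression with known variance, the analysis of variance detects a signal once its information is much larger than $\sqrt p$, whatever the design. Searching over all supports of size $k=p^{1-\alpha}$ costs $\log\binom pk\sim\alpha k\log p$, which is far more in the dense regime $\alpha<1/2$. This saving is a principal reason for aggregating variants in genetic association studies. Detection boundaries for the linear model were obtained by Ingster, Tsybakov and Verzelen (2010) and Arias-Castro, Candès and Plan (2011).

Mukherjee, Pillai and Lin (2015) developed the theory for binary responses and nearly orthogonal sparse designs. In a one-way layout with $r$ carriers of each variant, they showed that two-sided signals are undetectable when $r=1$, while any $r\ge2$ gives the Gaussian rate $\sqrt p$ for $\alpha\le1/2$. For $\alpha>1/2$ and $r\gg\log p$, their boundary in units of information is $\rho^*(\alpha)k\log p$, where

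$$
\rho^*(\alpha)=\begin{cases}\alpha-\tfrac12,& \tfrac12<\alpha<\tfrac34,\\ (1-\sqrt{1-\alpha})^2,&\alpha\ge\tfrac34.\end{cases}
$$

They left general, strongly correlated designs as an open problem.

These results suggest that binary and Gaussian regression need about the same information once the design has some repetition. Sampling subjects from a fixed population seems to supply that repetition, especially when the population is known. We show that it does not, and that exact replication does.

First, we find the sharp boundary for the least favorable population. For every $\alpha\in(0,1)$ it equals

$$
\alpha k\log p. \tag{1.1}
$$

Above (1.1), one test works for all populations. Below it, there is a known population of rare binary variants on which all tests are powerless. There is no change of regime at $\alpha=1/2$, and in the worst case no test improves on the cost of searching all supports, even by a constant factor. The least favorable coefficients differ in magnitude by polynomial factors.

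Second, two independent responses per row restore the rate $\sqrt p$, up to a factor $\log^2n$, for every design matrix and coefficients of any size. The distinction between $r=1$ and $r=2$ therefore persists for general designs, without any coherence assumption.

We now compare these results with the literature. Ma, Cai and Li (2021) study global testing in logistic regression in the sparse regime, under regularity conditions on the design. For isotropic Gaussian covariates, about $\sqrt p$ observations suffice to test halfspaces (Balcan et al., 2012) and to estimate the best classification error (Kong and Valiant, 2018). Nearly linear lower bounds are known when the covariate distribution is *unknown*. See Kong and Valiant (2018) for linear regression, and Blais, Ferreira Pinto and Harms (2021) and Chen et al. (2026) for testing halfspaces. In our lower bounds the distribution is known and the null is the simple hypothesis of fair coin flips.

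For the worst *fixed* design, a lower bound of order $k\log(p/k)$ follows because sparse halfspaces shatter that many points (Abramovich and Grinshtein, 2019). That obstruction does not survive sampling. Draws from those points begin to repeat after about $\sqrt{k\log p}$ observations, and agreement of the repeated responses reveals the signal. Our prior has to be chosen before the rows are drawn.

For upper bounds, Chardon, Pathak and Zhivotovskiy (2026) control the logistic likelihood ratio on every design at a cost of $k\log(en/k)$ per support. This would change the constant in (1.1) when $n/k$ is polynomial in $p$, as it is for rare variants. We reduce the cost at the global null to $O(k)$.

Section 2 states the model, Section 3 constructs the least favorable population, and Section 4 defines the tests. Sections 5 and 6 treat sampled and replicated designs, and Section 7 discusses open questions. Proofs are collected in the Appendix.

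## 2. Preliminaries

Given a design $X$ with rows $x_1^t,\dots,x_n^t$, where $n\ge2$, the responses are independent with

$$
\mathbb P(y_i=1\mid X)=\theta(x_i^t\beta). \tag{2.1}
$$

Throughout, $\theta$ is a fixed Lipschitz distribution function with $\theta(u)+\theta(-u)=1$ and $\theta'(0)>0$. Put $z_i=2y_i-1$, $\psi=2\theta-1$ and $\eta=X\beta$, so that $z$ has mean $\psi(\eta)$. Let $\Lambda$ be the Lipschitz constant of $\psi$. There is $c_1>0$ such that

$$
c_1\min(1,u^2)\le\psi(u)^2\le\Lambda^2u^2 . \tag{2.2}
$$

Let $K(v)=\frac{1+v}2\log(1+v)+\frac{1-v}2\log(1-v)$. The *information* of $\beta$ is its Kullback–Leibler divergence from $H_0:\beta=0$. It satisfies

$$
I_X(\beta)=\sum_{i=1}^nK(\psi(\eta_i)),\qquad \tfrac12\|\psi(\eta)\|^2\le I_X(\beta)\le\|\psi(\eta)\|^2 . \tag{2.3}
$$

Unlike the size of the coefficients, information is unaffected by the units of the covariates, so it can be compared across designs.

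In a *sampled design*, the rows are drawn independently from a population $\mu$ and are observed. We then put $I_\mu(\beta)=\mathbb E I_X(\beta)$. The alternatives are

$$
\Theta_X(k,h)=\{\beta:\|\beta\|_0\le k,\ I_X(\beta)\ge h\},
$$

and $\Theta_\mu(k,h)$, defined in the same way with $I_\mu$.

The risk of a test is its type I error plus its largest type II error. Its Bayes risk averages the type II error over a prior $\pi$, which is independent of $X$. Tests are *asymptotically powerful* if the risk tends to 0, and *asymptotically powerless* if its lower limit is at least 1. Tests may depend on $\mu$ and $\pi$.

For lower bounds we use the *noiseless model*, in which $z_i$ has mean $F_\beta(x_i)=\operatorname{sign}(x_i^t\beta)$, with $\operatorname{sign}0=0$. If the rows are independent, its integrated likelihood ratio satisfies

$$
\mathbb E_0L_\pi^2=\mathbb E_{\beta,\beta'}\prod_{i=1}^n\Bigl(1+\mathbb E_{x_i}\bigl[F_\beta(x_i)F_{\beta'}(x_i)\bigr]\Bigr), \tag{2.4}
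$$

where $\beta,\beta'$ are independent draws from $\pi$. Every test has Bayes risk at least $1-\frac12(\mathbb E_0L_\pi^2-1)^{1/2}$.

Suppose the expected number of nonzero rows is $n_0$, and each nonzero row has $|x_i^t\beta|\ge A$. Then the noiseless model is within $n_0\theta(-A)$ of (2.1) in total variation.

### 2.1. Notation

Limits are taken as $p\to\infty$, and $[m]=\{1,\dots,m\}$. Logarithms are natural unless a base is shown. We write $v_R$ for the restriction of a vector to $R$, $\|v\|$ for its Euclidean norm, and

$$
\Delta(v)=\sum_i\min(1,v_i^2).
$$

Constants $c,C$ may change between occurrences. They never depend on $n$, $p$, $k$ or the design.

## 3. Design matrices

The least favorable population consists of strata, and its variants are grouped into genes. Each gene can vary in many strata. The prior assigns one causal gene to each stratum, in such a way that this gene dominates all other causal genes present there. Subjects from different strata can then share causal variants while having independent responses. The assignment is also so unpredictable that two independent assignments rarely agree.

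### 3.1. The population

Fix $0<t<\alpha<1$ and an integer $d\ge8$ with $5/d<\alpha-t$. Let $k=\lfloor p^{1-\alpha}\rfloor$ and $n\ge n_0=\lfloor tk\log_2p\rfloor$. Let $w$ be the least odd integer not below $\log p$, and put

$$
q=\Bigl\lfloor\Bigl(\frac{k}{w+1}\Bigr)^{1/(d+1)}\Bigr\rfloor,\qquad 
\ell=\Bigl\lceil\frac{\log_2q}{d-2}\Bigr\rceil,\qquad 
\mathcal B=\{0,\dots,2^d-1\}^\ell .
$$

At most $2^\ell(2^d)^{\ell/d}=4^\ell$ words of $\mathcal B$ differ from a given word in fewer than $\ell/d$ places, and $|\mathcal B|\ge4^\ell q$. Greedy selection therefore gives $\mathcal A\subset\mathcal B$ with $|\mathcal A|=q$ and

$$
\|u-v\|^2\ge\ell/d\qquad\text{for distinct }u,v\in\mathcal A. \tag{3.1}
$$

A *stratum* is a sequence $a=(a_0,\dots,a_d)\in\mathcal A^{d+1}$. With $D=1+4d\,4^d$, define

$$
\langle u,v\rangle_D=\sum_{l=1}^dD^{d-l}u_l^tv_l .
$$

Block 0 plays no part in this product.

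A *gene* is a triple $(j_0,j,s)$ with $j_0\in\mathcal A$, $j\in(\mathcal B+\mathcal B)^d$ and $s\in\{0,\dots,2d\,4^dD^d\ell\}$. Stratum $a$ *carries* this gene if $a_0=j_0$ and $\langle a,j\rangle_D=s$. Since $d(d+1)/(d-2)\le d+4$, the number of genes is at most

$$
Cq\,2^{d(d+1)\ell}\ell\le Cq^{d+5}\log p\le Ckq^4 .
$$

Each gene occupies one *marker* column and $w$ groups of $G$ columns. We take $G$ as large as $p$ columns allow, and leave unused columns equal to zero. Since $q\le p^{1/d}$ and $\alpha>5/d$, for large $p$ we have

$$
G\ge \frac{cp}{kq^4w}. \tag{3.2}
$$

A row from $\mu$ is zero with probability $1-n_0/n$. Otherwise, draw a uniform stratum. In every gene it carries, set the marker to 1 and fill the other columns with independent fair bits. All remaining entries are zero.

### 3.2. The prior

For each $l\in[d]$ and each prefix $(a_0,\dots,a_{l-1})$, draw an independent uniform element of $\mathcal B$. Denote it by $b_l(a)$ for every stratum $a$ with that prefix. Put

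$$
J(a)=(a_l+b_l(a))_{l\in[d]},\qquad g(a)=\bigl(a_0,J(a),\langle a,J(a)\rangle_D\bigr).
$$

Then $a$ carries $g(a)$. The map $g$ is injective, because $a_0,a_1,\dots$ can be recovered successively. Define

$$
\varphi(a)=\langle a,a+2b(a)\rangle_D,\qquad W(a)=(2k)^{2d\varphi(a)/\ell}.
$$

As $0\le\varphi(a)\le C\ell$, we have $1\le W(a)\le p^C$.

For each stratum $a$, independently select one uniform column from each of the $w$ groups of $g(a)$. Give the selected columns the coefficient $4AW(a)$, and the marker of $g(a)$ the coefficient $-2wAW(a)$. All other coefficients vanish. This defines the prior $\pi$ for a given $A>0$.

**Lemma 3.1.** *If $a$ carries $g(a')$ and $a\ne a'$, then $W(a)\ge2kW(a')$. Consequently every row $x$ from stratum $a$ has $|x^t\beta|\ge A$, and $F_\beta(x)$ is the majority, coded as $\pm1$, of the $w$ selected bits of $g(a)$.*

The use of strict convexity on an integer grid is related to the induced matchings of Alon, Moitra and Sudakov (2012). Geometric weights also relate triangular maps to optimal transport (Carlier, Galichon and Santambrogio, 2010).

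## 4. Tests

### 4.1. The Mixture Test

Fix $\kappa,\delta\in(0,1)$. For $S\subset[p]$ with $|S|=k$ and for $j\ge1$, consider

$$
\{\psi(X\beta):\operatorname{supp}\beta\subset S,\ \Delta(X\beta)<2^jk\}.
$$

Let $\mathcal N_{S,j}$ be a subset whose pairwise distances exceed $\delta\sqrt{2^jk}$ and which covers this set at the same radius. Greedy selection along a fixed enumeration of the rational vectors $\beta$ gives such a subset, measurably in $X$. Define

$$
\mathsf T_{\rm mix}=\binom pk^{-1}\sum_{S}\sum_{j\ge1}\frac{2^{-j}}{|\mathcal N_{S,j}|}\sum_{v\in\mathcal N_{S,j}}\prod_{i=1}^n\bigl(1+(1-\kappa)v_iz_i\bigr).
$$

The test rejects when $\mathsf T_{\rm mix}>h$. Its type I error is at most $1/h$, since $\mathbb E_0\mathsf T_{\rm mix}=1$.

### 4.2. The Replicate Test

Suppose two independent response vectors $z,z'$ are observed at the same design $X$. Let $V$ be its column space and $P_V$ the orthogonal projection onto $V$.

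**Lemma 4.1.** *There are a set $R$ of at most $2p$ rows and a dictionary of $n$ vectors in $\mathbb R^n$ with the following property. If $\eta\in V$ and $\Delta(\eta_R)\le m$, some linear combination $\tilde\eta$ of at most $m$ dictionary vectors satisfies $\|\eta-\tilde\eta\|_\infty\le1$.*

For small constants $c_0,c_2$ depending on $\theta$, put

$$
m=\Bigl\lfloor\frac{c_0h}{\log^2n}\Bigr\rfloor,\qquad v_1=7m\log n,\qquad m'=\frac{9v_1}{\psi(1)^2},\qquad v_2=4m'\log n .
$$

For each combination $\tilde\eta$ of at most $m$ dictionary vectors, form the vector with entries $\operatorname{sign}(\tilde\eta_i)\mathbf 1\{|\tilde\eta_i|>2\}$. Let $\mathcal E_1$ consist of the nonzero vectors so obtained, normalized to unit length.

For $T\subset[n]$, let $U_T=(V+\mathbb R^T)\cap V^\perp$, where $\mathbb R^T$ denotes the vectors supported on $T$. Let $\mathcal E_2$ be the union, over $|T|\le m'$, of smallest $1/2$-nets of the unit spheres of $U_T$.

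The test rejects if any of the following holds:

1. $\sum_{i\in R}z_iz_i'>c_1m/2$;
2. $\max_{u\in\mathcal E_1}u^tz>2\sqrt{v_1}$;
3. $\max_{u\in\mathcal E_2}u^tz>2\sqrt{v_2}$;
4. $z^tP_Vz'>c_2h/2$.

## 5. Detection boundary and asymptotic analysis for sampled designs

### 5.1. Lower bound

**Theorem 5.1.** *Let $0<t<\alpha<1$, $k=\lfloor p^{1-\alpha}\rfloor$ and $n\ge\lfloor tk\log_2p\rfloor$. Let $A=A_p$ satisfy $p\,\theta(-A)\to0$. For large $p$, the population $\mu$ on $\{0,1\}^p$ and the prior $\pi$ of Section 3 have the following properties, with $c,C>0$ depending only on $\alpha$ and $t$.*

1. *Every variant has frequency at most $p^{-c}$.*
2. *Every $\beta$ in the support of $\pi$ has between $(1-o(1))k$ and $k$ nonzero coordinates, all with magnitudes in $[A,Ap^C]$.*
3. *Uniformly on the support of $\pi$, $I_\mu(\beta)=(t-o(1))k\log p$.*
4. *All tests are asymptotically powerless against $\pi$.*

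For the logistic link, any $A\ge2\log p$ is allowed. When $n=\lfloor tk\log_2p\rfloor$ there are no zero rows. With probability tending to one, every response is then determined by the sign of its linear predictor, yet the responses cannot be distinguished from fair coin flips.

**Remark 5.2.** Replace each fair bit $\xi$ by $2\xi-1$, delete the markers, and halve the remaining coefficients. The linear predictors are unchanged. Parts 2–4 therefore also hold for centered, uncorrelated covariates in $\{0,\pm1\}$ and nonnegative coefficients.

### 5.2. Upper bound

**Theorem 5.3.** *For every $\varepsilon\in(0,1)$ there are $\kappa,\delta,C_\varepsilon$, depending only on $\varepsilon$ and $\theta$, with the following property. For every matrix $X$, every $1\le k\le p$ and every*

$$
h\ge(1+\varepsilon)\log\binom pk+C_\varepsilon k,
$$

*the Mixture Test has risk at most $C_\varepsilon/h$ against $\Theta_X(k,h)$.*

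The two theorems together give the sharp boundary.

**Theorem 5.4.** *Let $0<\alpha<1$ and $k=\lfloor p^{1-\alpha}\rfloor$, and consider the alternative $\Theta_\mu(k,tk\log p)$.*

1. *If $t>\alpha$, a Mixture Test that does not use $\mu$ is asymptotically powerful for every sequence of populations and sample sizes.*
2. *If $0<t<\alpha$ and $n\ge\alpha k\log_2p$, there are populations on $\{0,1\}^p$ for which all tests are asymptotically powerless.*

Since $I_\mu\le n\log2$, the condition on $n$ only says that the sample is large enough to hold information at the boundary. Note that $\alpha>\rho^*(\alpha)$, so general designs are harder than one-way layouts in the sparse regime too.

### 5.3. Alternatives without sparsity

For $k=p$, Theorem 5.3 shows that information $Cp$ suffices. This is optimal up to one logarithm.

**Theorem 5.5.** *Let $1\le n_0\le n$ and $n_0=o(p/\log p)$. There are a population $\mu$ on $\mathbb R^p$, with mean zero and identity covariance, and a prior $\pi$ such that $I_\mu(\beta)=(1-o(1))n_0\log2$ uniformly on its support, and all tests are asymptotically powerless against $\pi$.*

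The covariates in this construction are real valued and range over exponentially many scales.

The next proposition identifies the source of the difficulty. It uses the familiar quadratic $U$-statistic; see, for example, Kong and Valiant (2018).

**Proposition 5.6.** *Suppose $\mu$ is known and has finite second moments, and $h/(B\sqrt p)\to\infty$. There is an asymptotically powerful test against those $\beta\in\Theta_\mu(p,h)$ that satisfy*

$$
\mathbb E(x^t\beta)^2\le B\,\mathbb E\psi(x^t\beta)^2 .
$$

A polynomial failure of the $\sqrt p$ rate therefore requires linear predictors that saturate the link by a polynomial factor.

## 6. Detection boundary for replicated designs

**Theorem 6.1.** *Suppose two independent responses are observed at each row of an arbitrary $n\times p$ matrix $X$. If*

$$
\frac{h}{\sqrt p\,\log^2n}\to\infty,
$$

*the Replicate Test is asymptotically powerful against $\Theta_X(p,h)$.*

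The one-way layout with $r=2$ requires information of order $\sqrt p$ (Mukherjee, Pillai and Lin, 2015, Theorem 6.5). Hence the worst-case rate with replication is $\sqrt p$, up to the factor $\log^2n$. When $\alpha<1/2$ and $n$ is polynomial in $p$, a second response per subject reduces the worst-case information requirement from $p^{1-\alpha+o(1)}$ to $p^{1/2+o(1)}$.

## 7. Discussions

In the linear model, aggregation attains the rate $\sqrt p$ on every design. With binary responses, a large effect can hide all the smaller effects in the same subject, and this can remove the entire benefit of aggregation. Knowledge of the population, rarity of the variants and absence of correlation are each insufficient to prevent it. Bounded saturation prevents it, and so does exact replication, up to logarithms.

Our least favorable populations are artificial. They show which guarantees are impossible without structural assumptions, and are not proposed as models of sequencing data. We have not closed the logarithmic gaps in Theorems 5.5 and 6.1. We also do not know the worst-case boundary when the covariates are binary and all nonzero coefficients have the same magnitude.

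## Appendix: Proofs

### A.1. Proof of Lemma 3.1

The hypothesis gives $a_0=a_0'$ and $\langle a-a',a'+b(a')\rangle_D=0$. Subtracting twice this product from $\varphi(a)-\varphi(a')$ yields

$$
\varphi(a)-\varphi(a')=\langle a-a',a-a'\rangle_D+2\langle a,b(a)-b(a')\rangle_D .
$$

Let $l_0\ge1$ be the first index at which $a$ and $a'$ differ. For $l\le l_0$ we have $b_l(a)=b_l(a')$. For $l>l_0$ we have $2a_l^t(b_l(a)-b_l(a'))\ge-2\ell4^d$. By (3.1),

$$
\varphi(a)-\varphi(a')\ge D^{d-l_0}\Bigl(\frac\ell d-\frac{2\ell4^d}{D-1}\Bigr)\ge\frac{\ell}{2d}.
$$

This gives $W(a)\ge2kW(a')$.

For a row from stratum $a$,

$$
x^t\beta=2A\sum_{a':\ a\text{ carries }g(a')}W(a')S_{a'},
$$

where $S_{a'}$ is the sum of $2\xi-1$ over the $w$ selected bits $\xi$ of $g(a')$. Since $w$ is odd, $1\le|S_{a'}|\le w$. The terms with $a'\ne a$ have total magnitude at most $q^{d+1}wW(a)/(2k)\le W(a)/2$. Hence the sum has the sign of $S_a$, and $|x^t\beta|\ge AW(a)\ge A$. ∎

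### A.2. Proof of Theorem 5.1

Each gene is carried only by strata with one value of $a_0$, so all frequencies are at most $1/q$. The number of nonzero coefficients is $(w+1)q^{d+1}$, which is at most $k$ and is $(1-o(1))k$. With $1\le W\le p^C$, this proves parts 1 and 2. Lemma 3.1 gives

$$
n_0K(\psi(A))\le I_\mu(\beta)\le n_0\log2,
$$

which proves part 3. Since $n_0\theta(-A)\to0$, it suffices to prove part 4 in the noiseless model.

*Step 1: correlation of two majorities.* Let $\rho(H)$ be the correlation of two majorities of $w$ fair signs that share exactly $H$ inputs. We claim that for large $w$,

$$
1\le1+\rho(H)\le2^{H/w},\qquad 0\le H\le w. \tag{A.1}
$$

Let $\omega_j$ be the sum of the squared Walsh coefficients of majority at degree $j$. These weights sum to one and vanish for even $j$. By Stirling's formula,

$$
\omega_1=w\binom{w-1}{(w-1)/2}^24^{-(w-1)}
$$

tends to $0.636\ldots$, which is less than $\log2$. Put $\tau=H/w$. By symmetry of majority,

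$$
0\le\rho(H)=\sum_j\omega_j\frac{\binom Hj}{\binom wj}\le\omega_1\tau+(1-\omega_1)\tau^3\le\tau\log2+(1-\log2)\tau^3 .
$$

The numbers $(\log2)^j/\{j!(1-\log2)\}$, $j\ge2$, form a probability distribution with mean $\log2/(1-\log2)<3$. Jensen's inequality for $j\mapsto\tau^j$ gives

$$
2^\tau-1-\tau\log2\ge(1-\log2)\tau^3,
$$

and (A.1) follows.

*Step 2: conditioning on the strata.* The number $n_a$ of subjects in stratum $a$ is binomial with mean

$$
\lambda=n_0/q^{d+1}=(t+o(1))\,w\log_2p\asymp\log^2p .
$$

Put $r=\lambda(1+(\log p)^{-1/4})$. Chernoff's bound gives $\mathbb P(n_a>r)\le\exp(-c\log^{3/2}p)$, so $\max_an_a\le r$ with probability tending to one.

Condition on which rows are zero and on the strata of the others, and assume this event. These variables have the same law under both hypotheses, and the rows remain independent. It suffices to show that the conditional second moment tends to one uniformly.

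Take independent draws $\beta,\beta'$ with gene assignments $g,g'$. If $g(a)\ne g'(a)$, the two majorities in stratum $a$ use disjoint bits and are uncorrelated. If $g(a)=g'(a)$, they share $H_a\sim\operatorname{Bin}(w,1/G)$ inputs. Given $g$ and $g'$, the $H_a$ are independent. By (2.4) and (A.1),

$$
\mathbb E_0L_\pi^2\le\mathbb E\prod_{a:\,g(a)=g'(a)}2^{rH_a/w}=\mathbb E(1+u_0)^N,
$$

where

$$
N=\#\{a:g(a)=g'(a)\},\qquad 1+u_0=\Bigl(1+\frac{2^{r/w}-1}{G}\Bigr)^w .
$$

Now $2^{r/w}=p^{t+o(1)}$. By (3.2),

$$
qw\,2^{r/w}/G\le p^{5/d+t-\alpha+o(1)}\to0 .
$$

Consequently $qu_0\to0$.

*Step 3: the overlap.* We have $g(a)=g'(a)$ exactly when $b_l(a)=b'_l(a)$ for every $l\in[d]$. For a fixed prefix $(a_0,\dots,a_{d-j})$, let $N_j$ count its extensions for which this equality holds at all $l>d-j$. Then $N_0=1$.

For $j\ge1$, the shifts attached to the prefix agree with probability $1/|\mathcal B|$. If they agree, $N_j$ is a sum of $q$ independent copies of $N_{j-1}$. Otherwise it is zero. Thus $u_j=\mathbb E(1+u_0)^{N_j}-1$ satisfies

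$$
u_j=\frac{(1+u_{j-1})^q-1}{|\mathcal B|}\le\frac{2q\,u_{j-1}}{|\mathcal B|}\le u_{j-1}
$$

whenever $qu_{j-1}\le1$. By induction, $u_d\le u_0$ for large $p$.

Finally, $N$ is a sum of $q$ independent copies of $N_d$. Therefore

$$
\mathbb E_0L_\pi^2\le(1+u_d)^q\le e^{qu_0}\to1 .\qquad∎
$$

### A.3. A local entropy bound

We use the following standard fact (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18). If $V$ is a vector space of functions of dimension at most $k$, the class $\psi(V)$ can be covered by $(C/\epsilon)^{Ck}$ balls of radius $\epsilon\in(0,1)$ in $L_2$ of any probability measure.

The proof below combines the sampling method of Clarkson and Shor (1989), a leverage calculation of Cohen et al. (2015), and the Gaussian shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).

**Lemma A.1.** *Let $V\subset\mathbb R^n$ be a subspace of dimension at most $k$, where $k\ge1$. Let $s\ge2k$ and $\delta\in(0,1)$. Suppose $\eta^1,\dots,\eta^N\in V$ satisfy $\Delta(\eta^j)\le s$, and their images under $\psi$ have pairwise distances greater than $\delta\sqrt s$. Then $N\le e^{C_\delta k}$, where $C_\delta$ depends only on $\delta$ and $\Lambda$.*

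*Proof.* For $R\subset[n]$, put

$$
\tau_i(R)=\sup\{v_i^2:v\in V,\ \|v_R\|\le1\}\in[0,\infty].
$$

For $i\in R$ these are the diagonal entries of a projection of rank at most $k$, so $\sum_{i\in R}\tau_i(R)\le k$. For $i\notin R$ we have $\tau_i(R\cup\{i\})=\tau_i(R)/(1+\tau_i(R))$, read as 1 when $\tau_i(R)=\infty$. In both cases,

$$
\min(1,\tau_i(R))\le2\tau_i(R\cup\{i\}).
$$

Call $R$ *good* for $\eta$ if $\|\eta_R\|^2\le4k$ and $\sum_i\min(1,\tau_i(R))\le9s$.

Include each row in $R$ independently with probability $f=k/s$. Fix one of the vectors $\eta$, and let $T=\{i:|\eta_i|>1\}$, so that $|T|\le s$. The event $R\cap T=\varnothing$ has probability at least $e^{-2k}$. Conditionally on it, $\mathbb E\|\eta_R\|^2\le k$ and

$$
\mathbb E\sum_{i\notin T}\min(1,\tau_i(R))\le\frac2f\,\mathbb E\sum_{i\in R}\tau_i(R)\le2s .
$$

Two applications of Markov's inequality show that $R$ is good with probability at least $e^{-2k}/2$. Hence some $R$ is good for at least $Ne^{-2k}/2$ of the vectors. Fix it and keep only these vectors.

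Let $H=\{i:\tau_i(R)>1\}$, so that $|H|\le9s$. Apply the covering fact on $H$ with radius $\delta/12$. The vectors split into at most $(C/\delta)^{Ck}$ classes, within each of which the images restricted to $H$ are at distance at most $\delta\sqrt s/2$. Distinct members of one class therefore satisfy

$$
\|(\eta-\eta')_{H^c}\|>2\varrho,\qquad \varrho=\frac{\delta\sqrt s}{4\Lambda}. \tag{A.2}
$$

For $v\in V$ and $i\notin H$, the coordinate $v_i$ is a linear function of $v_R$ with squared norm $\tau_i(R)$. Let $\gamma$ be the centered Gaussian measure on $V_R=\{v_R:v\in V\}$ with covariance $\sigma^2$ times the identity, where $\sigma^2=\varrho^2/(18s)$. By Markov's inequality, the symmetric set $U=\{v_R:\|v_{H^c}\|\le\varrho\}$ has $\gamma(U)\ge1/2$. By symmetry,

$$
\gamma(\eta_R+U)\ge e^{-\|\eta_R\|^2/(2\sigma^2)}\gamma(U)\ge\tfrac12e^{-2k/\sigma^2}.
$$

Within one class these translates are disjoint, by (A.2). Each class thus has at most $2e^{2k/\sigma^2}$ members. Since $\sigma$ depends only on $\delta$ and $\Lambda$, the lemma follows. ∎

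### A.4. Proofs of Theorems 5.3 and 5.4

Take $\kappa=\varepsilon/10$. Fix $\beta\in\Theta_X(k,h)$, and write $I=I_X(\beta)$ and $\bar\psi=\psi(\eta)$. By (2.2) and (2.3), $\Delta(\eta)\le C_0I$, where $C_0=2/c_1$.

Choose $S$ containing the support of $\beta$, and the least $j\ge1$ with $2^jk>C_0I$. If $C_\varepsilon$ is large, then $2^jk\le2C_0I$. Hence some $v\in\mathcal N_{S,j}$ satisfies $\|v-\bar\psi\|\le\delta\sqrt{2C_0I}$. Put

$$
Y=\sum_i\log\bigl(1+(1-\kappa)v_iz_i\bigr).
$$

The function $\phi_i(u)=\mathbb E_\beta\log(1+uz_i)$ is concave, with $\phi_i(0)=0$ and $\phi_i(\bar\psi_i)=K(\bar\psi_i)$. Thus $\sum_i\phi_i((1-\kappa)\bar\psi_i)\ge(1-\kappa)I$. Its derivative is $(\bar\psi_i-u)/(1-u^2)$. Between $(1-\kappa)\bar\psi_i$ and $(1-\kappa)v_i$, this is at most $(|\bar\psi_i|+|v_i-\bar\psi_i|)/\kappa$ in magnitude. Therefore

$$
\mathbb E_\beta Y\ge(1-\kappa)I-\kappa^{-1}\|v-\bar\psi\|\bigl(\|\bar\psi\|+\|v-\bar\psi\|\bigr)\ge(1-2\kappa)I,
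$$

provided $\delta$ is small in terms of $\kappa$ and $\theta$.

Also $\operatorname{Var}_\beta Y\le\|v\|^2/\kappa^2\le CI$, where $C$ may depend on $\varepsilon$. By Chebyshev's inequality, $Y\ge(1-3\kappa)I$ except with probability $C/I$. On that event, Lemma A.1 gives

$$
\log\mathsf T_{\rm mix}\ge(1-3\kappa)I-\log\binom pk-C_\delta k-\log(2C_0I).
$$

We have $(1-4\kappa)(1+\varepsilon)\ge1$. For large $C_\varepsilon$, the right side is therefore at least $\kappa I-\log(2C_0I)>\log I\ge\log h$. Together with the type I error bound, this proves Theorem 5.3.

For part 1 of Theorem 5.4, choose $\alpha<t'<t$. The variable $I_X(\beta)$ is a sum of independent terms in $[0,1]$, so its variance is at most $I_\mu(\beta)$. Hence $I_X(\beta)\ge t'k\log p$ with probability tending to one, uniformly over the alternative. Since $\log\binom pk\le(\alpha+o(1))k\log p$, Theorem 5.3 applies conditionally on $X$, with $h=t'k\log p$ and small $\varepsilon$.

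Part 2 follows from Theorem 5.1 applied with any $t'\in(t,\alpha)$. ∎

### A.5. Proof of Theorem 5.5

We replace the tree of shifts by an unpredictable increasing path. Such paths were introduced by Benjamini, Pemantle and Peres (1998). The multiscale construction follows Häggström and Mossel (1998), and Arias-Castro et al. (2008) used such paths for detection lower bounds.

Let $M=2^{\nu-1}$ be the largest power of two not exceeding $p/2$. Take independent $U_{l,i}$, uniform on $[0,1/\nu]$, and put

$$
J(a)=\Bigl\lfloor\sum_{a'=1}^a\Bigl(1+\sum_{l=0}^{\nu-1}U_{l,\lceil a'/2^l\rceil}\Bigr)\Bigr\rfloor,\qquad a\in[M].
$$

Then $J$ is strictly increasing, with values in $[p]$.

Any interval $(a,a+s]$ contains a dyadic block of length at least $s/4$. The variable attached to that block does not affect $J(1),\dots,J(a)$. Its contribution to the sum defining $J(a+s)$ is uniform on an interval of length at least $s/(4\nu)$. Hence

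$$
\max_j\mathbb P\bigl(J(a+s)=j\mid J(1),\dots,J(a)\bigr)\le4\nu/s .
$$

Let $J'$ be an independent copy of $J$, and let $N=\#\{a:J(a)=J'(a)\}$. Summing over successive gaps between coincidences gives

$$
\mathbb E\binom Nj\le\Bigl(\sum_{s=1}^M\frac{4\nu}s\Bigr)^j\le(4\nu^2)^j. \tag{A.3}
$$

A row is zero with probability $1-n_0/n$. Otherwise, draw $a$ uniformly from $[M]$ and independent fair signs $\xi_j$, and set $x_j=\xi_j4^{2aj}$.

For the prior, draw $J$ and independent fair signs $\sigma_a$. Put $\gamma(1)=0$ and

$$
\gamma(a+1)-\gamma(a)=(2a+1)\bigl(J(a+1)-J(a)\bigr),\qquad \beta_{J(a)}=3A\sigma_a4^{-\gamma(a)},
$$

with all other coefficients zero. Choose $A$ so that $p\,\theta(-A)\to0$.

For a row with index $a$, the term $a'$ of $x^t\beta$ has magnitude $3A\cdot4^{2aJ(a')-\gamma(a')}$. From $a'$ to $a'+1$, the exponent changes by

$$
(2a-2a'-1)\bigl(J(a'+1)-J(a')\bigr).
$$

The exponent is positive at $a'=1$, is largest at $a'=a$, and falls by at least one per step on either side. The other terms thus total at most $2/3$ of the largest. It follows that $|x^t\beta|\ge A$ and $F_\beta(x)=\xi_{J(a)}\sigma_a$, which gives the stated information.

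By (2.4) and (A.3),

$$
\begin{aligned}
\mathbb E_0L_\pi^2&=\mathbb E\Bigl(1+\frac{n_0}{nM}\sum_{a:J(a)=J'(a)}\sigma_a\sigma'_a\Bigr)^n
\le\mathbb E\cosh(n_0/M)^N\\
&\le\sum_{j\ge0}\bigl\{4\nu^2(\cosh(n_0/M)-1)\bigr\}^j .
\end{aligned}
$$

This tends to one because $\nu n_0/M\to0$. The covariates are centered and uncorrelated. Rescaling them, and rescaling $\beta$ inversely, gives identity covariance. ∎

### A.6. Proof of Proposition 5.6

Let $\tilde x=(\mathbb Exx^t)^{-1/2}x$, using the pseudoinverse, and let $v=\mathbb E z\tilde x$. The statistic

$$
\mathsf U=\frac1{n-1}\sum_{i\ne j}z_iz_j\,\tilde x_i^t\tilde x_j
$$

has mean $n\|v\|^2$, which is zero under $H_0$. We have $\mathbb E(v^t\tilde x)^2\le\|v\|^2$ and $\mathbb E(\tilde x_1^t\tilde x_2)^2\le p$. Hoeffding's variance formula therefore gives $\operatorname{Var}\mathsf U\le4n\|v\|^2+4p$.

Under the alternative, the Cauchy–Schwarz inequality and $u\psi(u)\ge\psi(u)^2/\Lambda$ give

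$$
n\|v\|^2\ge\frac{n\{\mathbb E\,\eta_1\psi(\eta_1)\}^2}{\mathbb E\eta_1^2}\ge\frac{n\,\mathbb E\psi(\eta_1)^2}{\Lambda^2B}\ge\frac h{\Lambda^2B}.
$$

Reject when $\mathsf U>h/(2\Lambda^2B)$, and apply Chebyshev's inequality. ∎

### A.7. Proof of Lemma 4.1

We first find $R$ and vectors $f_i\in\mathbb R^R$ with $\|f_i\|\le1$ such that $\eta_i=f_i^t\eta_R$ for all $\eta\in V$. This is a volumetric spanner, and we use the exchange argument of Bhaskara, Mahabadi and Vakilian (2023).

Discarding columns, we may assume that $X$ has rank $p$. For $i\in R$ we take $f_i$ to be the corresponding coordinate vector. If $n\le2p$, take $R=[n]$.

Otherwise, choose $R$ of size $2p$ to maximize the determinant of $\Gamma=\sum_{j\in R}x_jx_j^t$. Some $j\in R$ has $x_j^t\Gamma^{-1}x_j\le1/2$. Exchanging it for $i\notin R$ multiplies the determinant by at least

$$
(1-x_j^t\Gamma^{-1}x_j)(1+x_i^t\Gamma^{-1}x_i).
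$$

Maximality forces $x_i^t\Gamma^{-1}x_i\le1$. Thus $f_i=(x_i^t\Gamma^{-1}x_j)_{j\in R}$ has the required properties.

Let $F$ have rows $f_i^t$, and take the dictionary $\{Ff_i:i\in[n]\}$. Start with the residual $u=\eta_R$. Remove its entries of magnitude greater than one, using a multiple of one $f_i$ for each.

Then, as long as $|f_i^tu|>1$ for some $i$, make the perceptron update $u\leftarrow u-\operatorname{sign}(f_i^tu)f_i$. Each update lowers $\|u\|^2$ by more than one. The two stages together use at most $\Delta(\eta_R)$ vectors. At termination $\|Fu\|_\infty\le1$, so $\tilde\eta=F(\eta_R-u)$ works. ∎

### A.8. Proof of Theorem 6.1

The hypothesis gives $m/\sqrt p\to\infty$.

*The scans.* For a fixed choice of $m$ dictionary vectors, an element of $\mathcal E_1$ is determined by which of $2n$ affine functions on $\mathbb R^m$ are positive. By Sauer's lemma,

$$
|\mathcal E_1|\le n^m(2n+1)^{m+1}\le e^{v_1}.
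$$

Since $\dim U_T\le|T|$, we also have $|\mathcal E_2|\le(5(n+1))^{m'}\le e^{v_2}$.

By Hoeffding's inequality, the scan over $\mathcal E_j$ has type I error at most $e^{-v_j}$. Write $\bar\psi=\psi(\eta)$. By Chebyshev's inequality, the scan has type II error at most $1/v_j$ whenever

$$
\max_{u\in\mathcal E_j}u^t\bar\psi\ge3\sqrt{v_j}. \tag{A.4}
$$

*The quadratic statistics.* The statistic in rule 1 has mean $\|\bar\psi_R\|^2$ and variance at most $2p$. The statistic in rule 4 has mean $\|P_V\bar\psi\|^2$ and variance at most $p+2\|P_V\bar\psi\|^2$. Thus the total type I error tends to zero.

*Power.* Let $I_X(\beta)\ge h$ and $T=\{i:|\eta_i|>3\}$. We distinguish three cases.

If $\Delta(\eta_R)>m$, then $\|\bar\psi_R\|^2\ge c_1m$, and rule 1 rejects with probability tending to one.

If $\Delta(\eta_R)\le m$ and $|T|>m'$, take $\tilde\eta$ from Lemma 4.1. The set $\{i:|\tilde\eta_i|>2\}$ contains $T$. On this set, $|\eta_i|>1$ and $\eta_i$ has the sign of $\tilde\eta_i$. The corresponding $u\in\mathcal E_1$ satisfies $u^t\bar\psi\ge\psi(1)\sqrt{m'}=3\sqrt{v_1}$, so (A.4) holds for rule 2.

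It remains to consider $|T|\le m'$. For small $c_0$ we have $m'\le h/2$. The vector $\eta^\circ=\eta\mathbf 1_{T^c}$ belongs to $V+\mathbb R^T=V\oplus U_T$. On $T^c$, the entries of $\eta$ and $\bar\psi$ have the same signs and comparable magnitudes, by (2.2). Hence

$$
\|P_V\bar\psi\|^2+\|P_{U_T}\bar\psi\|^2\ge\frac{(\bar\psi^t\eta^\circ)^2}{\|\eta^\circ\|^2}\ge c\|\bar\psi_{T^c}\|^2\ge c(h-m')\ge2c_2h,
$$

where $c_2=c/4$ depends only on $\theta$.

If the first term is at least $c_2h$, rule 4 rejects with probability tending to one. Otherwise some $u\in\mathcal E_2$ has $u^t\bar\psi\ge\frac12\sqrt{c_2h}$. Since $v_2\le Cm\log^2n\le Cc_0h$, condition (A.4) holds for rule 3 once $c_0$ is small.

All these error bounds are uniform in $X$ and $\beta$. ∎
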